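\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\nH}[1]{\|#1\|_{\HH}}

\begin{document}

\title{Dictionaries of infinitely divisible kernels are stable\\
up to the inverse square of their coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online kernel methods keep their models small by admitting an atom to the dictionary only if its correlation with each earlier atom is at most $\gamma$. Ger\v{s}gorin's theorem then controls the parameters of a model by its norm in the feature space, as long as the number $m$ of atoms stays below about $1/\gamma$. This range is optimal for arbitrary kernels. We show that it extends to $1/\gamma^2$, in every input dimension, for infinitely divisible kernels and their scale mixtures, which include the Gaussian, Laplace and Mat\'ern kernels. We also determine the transition exactly. As $\gamma\to0$, uniformly in $u=\gamma\sqrt m$, the worst smallest eigenvalue of the Gram matrix is $(\sqrt{1+u^2/4}-u/2)^2+o(1)$, and the worst squared approximation measure is $1/(1+u^2)+o(1)$. Both laws follow from one inequality between the feature and parameter norms that holds for dictionaries of any size. It also gives stable $\ell_1$ recovery of every expansion with $O(1/\gamma^2)$ terms.
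\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} machines that learn from a stream of data cannot keep one parameter per sample. They keep a dictionary of selected kernel functions, called atoms, and expand the model on it. A model then has two descriptions, as a function $\psi_\alpha$ in the feature space and as a parameter vector $\alpha$ in the dual space. The dictionary is stable if a small function cannot have large parameters, that is, if the smallest eigenvalue of its Gram matrix is not small.

Atoms are usually selected by the approximation criterion \cite{Engel} or by the cheaper coherence criterion \cite{Richard}, which keeps the correlations between atoms below a threshold $\gamma$. Honeine \cite{Honeine} studied these and related sparsity measures through Ger\v{s}gorin's theorem. For $m$ unit-norm atoms of coherence $\gamma$, his results on linear independence, conditioning and quasi-isometry all rest on the lower bound $1-(m-1)\gamma$ on the eigenvalues, and so they stop at $m\approx1/\gamma$. The same limit is familiar in sparse approximation. Coherence guarantees the recovery of all expansions with fewer than $(1+1/\gamma)/2$ terms, and no more in general \cite{Tropp04,Cai}. Conditions of this order are also used for dictionaries of Gaussians \cite{Bunea}. Sizes near $1/\gamma^2$ can be reached under further assumptions when the atoms are selected at random \cite{Tropp08}.

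The Ger\v{s}gorin bound makes no use of the kernel. Bounds that do use it come from scattered data interpolation \cite{NarcowichWard,Schaback,Diederichs}; see \cite{Terenin,Wenzel} for recent work. They are independent of $m$, but they deteriorate with the input dimension. Gassiat and Naulet \cite{Gassiat} recently obtained a dimension-free bound for the Gaussian kernel, and related estimates appear in \cite{Guan}. The bound of \cite{Gassiat} is sharp up to a factor $e^{O(m)}$ when the coherence is very close to one, but for well-separated points it gives only $e^{-26m}/m^2$. We have found no work that asks whether the limit $1/\gamma$ is real for the kernels with which the coherence criterion is commonly run. How many atoms can a $\gamma$-coherent dictionary of such a kernel hold, in arbitrary dimension, before it can become unstable?

We show that the answer is $1/\gamma^2$. The reason is infinite divisibility: every positive power of a Gaussian kernel is again a kernel. Divisibility of any fixed order is not enough (Section~\ref{sec:examples}). Our main result (Section~\ref{sec:main}) implies that, for dictionaries of any size,
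\begin{equation}\label{eq:intro}
 \nH{\psi_\alpha}\ \ge\ (1-o(1))\,\|\alpha\|_2-\gamma\,\|\alpha\|_1
 \qquad\text{as }\gamma\to0 .
\end{equation}
For an arbitrary kernel, the coefficient of $\|\alpha\|_1$ is $\sqrt\gamma$. Inequalities of this shape are known for random designs \cite{Raskutti}, while \eqref{eq:intro} is deterministic. We deduce the exact worst case of the smallest eigenvalues (Section~\ref{sec:eig}) and of the approximation measure (Section~\ref{sec:indep}), and bounds on the condition number and on sparse recovery (Sections~\ref{sec:cond} and~\ref{sec:recovery}). Table~\ref{tab} compares the results with what coherence alone gives.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
 & Arbitrary kernel & Schoenberg kernel & Section\\ \hline
Coefficient of $\|\alpha\|_1$ in \eqref{eq:intro} & $\sqrt\gamma$ & $\gamma$ & \ref{sec:main}\\
Smallest eigenvalue & $1-(m-1)\gamma$ & $\big(\sqrt{1+m\gamma^2/4}-\gamma\sqrt m/2\big)^2$ & \ref{sec:eig}\\
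Almost all eigenvalues near $1$ & $m=o(\gamma^{-2})$ & $m=O(\gamma^{-4})$ & \ref{sec:eig}\\
Squared approximation measure & can be $0$ at $m\approx1/\gamma$ & $1/(1+m\gamma^2)$ & \ref{sec:indep}\\
Stable recovery of $s$ terms & $s<(1+1/\gamma)/2$ & $s=O(\gamma^{-2})$ & \ref{sec:recovery}\\ \hline
\end{tabular}
\caption{Guarantees for $\gamma$-coherent dictionaries as $\gamma\to0$. Schoenberg kernels are defined in Section~\ref{sec:kernels}. The Gaussian kernel shows that the new guarantees are optimal, except for the third, where we make no such claim.}
\label{tab}
\end{table}

\section{Kernels and sparse dictionaries}

\subsection{Infinitely divisible kernels and their mixtures}\label{sec:kernels}

Let $\kappa$ be a reproducing kernel on a set $\mathbb X$, with feature space $\HH$ and with $\kappa(x,x)=1$. A kernel with positive values is \emph{infinitely divisible} if $\kappa^t$ is a kernel for every $t>0$. By Schoenberg's theorem \cite{SchoenbergA}, this holds if and only if $\kappa(x,x')=\exp(-\frac12\|z(x)-z(x')\|^2)$ for some map $z$ from $\mathbb X$ to a Hilbert space. We allow mixtures over the bandwidth.

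\begin{definition}[Schoenberg kernel]
A Schoenberg kernel is a kernel of the form
\begin{equation}\label{eq:mix}
 \kappa(x,x')=\int\exp\big(-\tfrac t2\|z(x)-z(x')\|^2\big)\,d\mu(t),
\end{equation}
where $z$ maps $\mathbb X$ to a Hilbert space and $\mu$ is a probability measure on $[0,\infty)$.
\end{definition}

This class contains the infinitely divisible kernels, such as the Gaussian kernel and $\exp(-\|x-x'\|_1)$. It also contains every normalized continuous radial kernel that is positive definite in all dimensions \cite{SchoenbergB}, such as the Mat\'ern and inverse multiquadric kernels. If $\kappa$ is not unit-norm but its normalization is a Schoenberg kernel, our lower bounds on the eigenvalues hold after multiplication by $\inf_x\kappa(x,x)$.

\subsection{Sparsity measures}

A dictionary consists of $m\ge2$ atoms $\kappa(x_1,\cdot),\dots,\kappa(x_m,\cdot)$. Its Gram matrix $K$ has entries $K_{ij}=\kappa(x_i,x_j)$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. For $\alpha\in\R^m$ we put
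\[
 \psi_\alpha=\sum_{j=1}^m\alpha_j\,\kappa(x_j,\cdot),
 \qquad\text{so that}\qquad \nH{\psi_\alpha}^2=\alpha^\top K\alpha .
\]
For $0<\gamma<1$, the dictionary is \emph{$\gamma$-coherent} if $|K_{ij}|\le\gamma$ for all $i\ne j$. For unit-norm atoms this is the same as being $\sqrt{1-\gamma^2}$-distant in the sense of \cite{Honeine}, so our results also cover the distance criterion. The \emph{approximation measure} is the least distance from an atom to the span of the others:
\[
 \delta=\min\{\nH{\psi_\alpha}:\ \alpha_i=1\text{ for some }i\}.
\]

\subsection*{Notation}

For $u\ge0$, let
\[
 f(u)=\sqrt{1+u^2/4}-u/2
\]
be the positive root of $f\cdot(f+u)=1$. The function $f$ decreases from $f(0)=1$, satisfies $f(u)\le1/u$, and has a $1$-Lipschitz square. The distance from $\alpha$ to an $\ell_1$ ball is denoted by
\begin{equation}\label{eq:dual}
 d(\alpha,\tau)=\min_{\|v\|_1\le\tau}\|\alpha-v\|_2
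 =\max_{\|c\|_2\le1}\big(c^\top\alpha-\tau\|c\|_\infty\big),
\end{equation}
where the second equality is the minimax theorem. It is convex and non-increasing in $\tau$, and lies between $\|\alpha\|_2-\tau$ and $\|\alpha\|_2$. The symbol $o(1)$ refers to $\gamma\to0$. It is uniform in the kernel, the dictionary, its size and $\alpha$, and may depend only on quantities declared to be fixed.

\subsection{Two extreme dictionaries}\label{sec:examples}

The \emph{star} with $n$ leaves is the dictionary of the Gaussian kernel $\exp(-\frac12\|x-x'\|^2)$ on the origin and $n$ orthogonal vectors of squared length $2\log(1/\gamma)$. The center has correlation $\gamma$ with each leaf, and two leaves have correlation $\gamma^2$. Give the center the coefficient $a$ and each leaf the coefficient $-b/\sqrt n$. With $u=\gamma\sqrt n$, we get $\|\alpha\|_2^2=a^2+b^2$ and
\begin{equation}\label{eq:starform}
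 \nH{\psi_\alpha}^2=(a-ub)^2+(1-\gamma^2)b^2\le(a-ub)^2+b^2 .
\end{equation}
The last quadratic form has determinant $1$ and trace $2+u^2$, so its smaller eigenvalue is $f(u)^2$. Its minimum under the constraint $a=1$ is $1/(1+u^2)$. Hence the star satisfies
\begin{equation}\label{eq:star}
 \lambda_{n+1}\le f(\gamma\sqrt n)^2,\qquad \delta^2\le\frac1{1+n\gamma^2}.
\end{equation}
We will show that, as $\gamma\to0$, no dictionary of a Schoenberg kernel is worse.

Polynomial kernels behave differently, although they are high powers of a kernel. The following example uses the standard dual BCH construction \cite{ABI}.

\begin{theorem}[Polynomial kernels]\label{th:poly}
Fix $n\ge1$, and let $\kappa(x,x')=\ps{x}{x'}^{2n}$ on unit vectors. For arbitrarily small $\gamma$, there is a linearly dependent $\gamma$-coherent dictionary of $2(4n^2)^n/\gamma$ atoms.
\end{theorem}

\begin{IEEEproof}
Let $N$ be a large power of two and $\chi$ a nontrivial additive character of the field $\mathbb F_N$. For $b\in\mathbb F_N^n$ and $\omega\in\{0,1\}$, put
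\[
 P(\xi)=\sum_{i=1}^nb_i\xi^{2i-1}+\omega\,\xi^{2n+1},
 \qquad x_P=N^{-1/2}\big(\chi(P(\xi))\big)_{\xi\in\mathbb F_N}\in\R^N .
\]
Weil's bound \cite[Theorem~5.38]{Lidl} states that $|\sum_\xi\chi(R(\xi))|\le(\deg R-1)\sqrt N$ for every polynomial $R$ of odd degree. So these $2N^n$ atoms are $\gamma$-coherent with $\gamma=(4n^2/N)^n$.

We claim that $\sum_P(-1)^\omega x_P^{\otimes2n}=0$. Consider the entry $(\xi_1,\dots,\xi_{2n})$, with power sums $p_l=\sum_i\xi_i^l$. The sum over $b$ vanishes unless $p_1=p_3=\dots=p_{2n-1}=0$. In that case $p_1,\dots,p_{2n}$ all vanish, since $p_{2l}=p_l^2$. By the Vandermonde determinant, each nonzero value then occurs an even number of times among the $\xi_i$. Thus $p_{2n+1}=0$, and the sum over $\omega$ vanishes.
\end{IEEEproof}

\section{Connecting the feature norm and the parameter norm}

In the first two subsections the kernel is infinitely divisible. We may then write $K_{ij}=\exp(-\frac12\|z_i-z_j\|^2)$ with $z_1,\dots,z_m\in\R^m$. We call such a matrix \emph{Gaussian}. Its positive entrywise powers are again Gaussian, and it is positive definite when the points are distinct.

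\subsection{Orthonormal approximation of the atoms}

Any $k$ unit vectors of coherence $\eta$ are close, on average, to an orthonormal system if $k\eta^2$ is small. This is the classical estimate for the square-root measurement \cite{Hausladen}. For a Gaussian Gram matrix, $k$ can be replaced by a power of $k$ below $\sqrt k$. Throughout the paper,
\[
 \beta=0.498 .
\]
Only the inequality $\beta<1/2$ matters.

\begin{lemma}\label{lem:orth}
Let $a_1,\dots,a_k$ be unit vectors whose Gram matrix is Gaussian, with off-diagonal entries at most $\eta<1$. For every probability vector $\pi$ with positive entries, there are orthonormal vectors $e_1,\dots,e_k$ in their span such that
\[
 \sum_{i=1}^k\pi_i\ps{e_i}{a_i}\ \ge\ 1-250\,(k^\beta\eta^2)^{1/125}.
\]
\end{lemma}

The proof is given in the Appendix.

\subsection{Partial sums of singular values}

Fix a $\gamma$-coherent dictionary and a vector $\alpha$ with $|\alpha_1|\ge\dots\ge|\alpha_m|>0$. Choose unit vectors $y_j$ with $\ps{y_i}{y_j}=K_{ij}^{1/2}$, and let
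\[
 M=\sum_{j=1}^m\alpha_j\,y_jy_j^\top .
\]
This matrix has rank at most $m$. Its singular values $s_1\ge\dots\ge s_m$ do not depend on the choice of the $y_j$, and
\[
 \sum_i s_i^2=\tr M^2=\alpha^\top K\alpha=\nH{\psi_\alpha}^2 .
\]
We will compare the $s_i$ with the $|\alpha_i|$ through their partial sums. Put
\[
 S_k=\sum_{i\le k}s_i,\qquad A_k=\sum_{i\le k}|\alpha_i|,\qquad
 \sigma_i=\sgn\alpha_i,\qquad \tau=\gamma\|\alpha\|_1 .
\]
By von Neumann's trace inequality \cite{Bhatia}, every matrix $T$ of rank at most $k$ satisfies
\begin{equation}\label{eq:vn}
 \tr(TM)\le\|T\|_{\mathrm{op}}\,S_k .
\end{equation}

The first estimate is meant for large $k$. It uses the orthonormal approximation twice, once on each side of $M$. The idea comes from reversible Markov chains, where mixing in total variation at time $t$ gives a pointwise lower bound at time $2t$ \cite{AldousDiaconis}.

\begin{lemma}\label{lem:large}
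Let $0<\epsilon<1$ and $C_\epsilon=(500/\epsilon)^{125}$. For every $k\le m$,
\[
 S_k\ge(1-\epsilon)A_k-C_\epsilon k^\beta\tau .
\]
\end{lemma}

\begin{IEEEproof}
Define $\eta\in(0,1)$ by $\eta^{-2}=C_\epsilon k^\beta$. If $\eta^2\le\gamma$, the right-hand side is negative. Otherwise $\eta=\gamma^\theta$ with $0<\theta<1/2$. We may take $y_j=a_j\otimes b_j$, where
\[
 \ps{a_i}{a_j}=K_{ij}^{\theta},\qquad \ps{b_i}{b_j}=K_{ij}^{1/2-\theta}.
\]
Apply Lemma~\ref{lem:orth} to $a_1,\dots,a_k$ with $\pi_i=|\alpha_i|/A_k$. Since $x^2\ge2x-1$, it gives
\[
 \sum_{i\le k}|\alpha_i|\ps{e_i}{a_i}^2\ge(1-\epsilon)A_k .
\]
The vectors $e_i\otimes b_i$ are orthonormal, so $T=\sum_{i\le k}\sigma_i(e_i\otimes b_i)(e_i\otimes b_i)^\top$ has rank $k$ and norm $1$. By \eqref{eq:vn},
\[
 S_k\ge\sum_{i\le k}\sum_{j\le m}\sigma_i\alpha_j\ps{e_i}{a_j}^2K_{ij}^{1-2\theta}
 \ge(1-\epsilon)A_k-\gamma^{1-2\theta}\sum_{j\le m}|\alpha_j|\sum_{i\le k}\ps{e_i}{a_j}^2 .
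\]
The innermost sum is at most $1$ by Bessel's inequality, and $\gamma^{1-2\theta}\|\alpha\|_1=\eta^{-2}\tau$.
\end{IEEEproof}

The second estimate is meant for bounded $k$, where it gives the sharp coefficient of $\tau$. An atom can have correlation $\gamma$ with each of the first $k$ atoms, which suggests a loss of $k\tau$. We remove the factor $k$ by adding a correction of small norm to the test function.

\begin{lemma}\label{lem:small}
For $k\le m$ and $\zeta=k2^k\gamma^{1/(4k)}$,
\[
 S_k\ge(1-\zeta)A_k-\tau-2\sqrt k\,\zeta\,\nH{\psi_\alpha}.
\]
\end{lemma}

\begin{IEEEproof}
Consider the homogeneous polynomial of degree $2k$
\[
 P(t_1,\dots,t_k)=\sum_{i\le k}\sigma_i\,t_i^{k+1}\prod_{l\le k,\ l\ne i}(t_i-t_l).
\]
For nonnegative arguments, it satisfies
\begin{equation}\label{eq:P}
 |P(t)|\le\max_i t_i^{2k}.
\end{equation}
This is clear for $k=1$. For $k\ge2$, we may scale and relabel so that $1=t_1\ge t_2\ge\dots\ge t_k$. The first term has modulus at most $1-t_2$. Each other term has modulus at most $t_i^{k+1}(1-t_i)\le t_2/(k+1)$. These bounds add up to at most $1$.

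Let $\phi(z,z')=\exp(-\frac12\|z-z'\|^2)$ on $\R^m$, and let $G(z)$ be the value of $P$ at $t_i=\phi(z_i,z)^{1/(2k)}$. Expanding the products gives
\[
 G=\sum_{i\le k}\sigma_i\,\phi(z_i,\cdot)+R,
\]
where $R$ is a sum of fewer than $k2^{k-1}$ terms $\pm\prod_{i\le k}\phi(z_i,\cdot)^{\theta_i}$. In each term, $\theta$ is a probability vector with one entry above $1/2$ and another equal to $1/(2k)$. With $\bar z=\sum_i\theta_iz_i$, we have $\sum_i\theta_i\|z-z_i\|^2=\|z-\bar z\|^2+\sum_{i<l}\theta_i\theta_l\|z_i-z_l\|^2$, and so
\[
 \prod_i\phi(z_i,\cdot)^{\theta_i}=\Big(\prod_{i<l}K_{il}^{\theta_i\theta_l}\Big)\,\phi(\bar z,\cdot).
\]
The factor in parentheses is at most $\gamma^{1/(4k)}$. Hence $R$ has norm at most $\zeta/2$ in the feature space of $\phi$. By the Cauchy--Schwarz inequality, $|R|\le\zeta/2$ everywhere and $|\sum_j\alpha_jR(z_j)|\le\zeta\nH{\psi_\alpha}$.

For $j\le k$ we get $|G(z_j)-\sigma_j|\le k\gamma+\zeta/2\le\zeta$. For $j>k$, \eqref{eq:P} gives $|G(z_j)|\le\gamma$. Therefore $T=\sum_{i\le k}\sigma_iy_iy_i^\top$ satisfies
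\[
 \tr(TM)=\sum_{j\le m}\alpha_j\big(G(z_j)-R(z_j)\big)\ge(1-\zeta)A_k-\tau-\zeta\nH{\psi_\alpha}.
\]
The norm of $T$ is at most that of the Gram matrix of $y_1,\dots,y_k$, hence at most $1+k\sqrt\gamma\le1+\zeta$. We conclude by \eqref{eq:vn} and the bound $\zeta S_k\le\zeta\sqrt k\,\nH{\psi_\alpha}$.
\end{IEEEproof}

\subsection{The lower isometry property}\label{sec:main}

We can now prove the main result. Its second part says that the worst effect of the correlations is to remove from $\alpha$ a fraction $\gamma$ of its $\ell_1$ mass.

\begin{theorem}[Lower isometry property]\label{th:main}
Consider a $\gamma$-coherent dictionary, of any size, of a Schoenberg kernel. Let $0<\epsilon<1$ and $\alpha\in\R^m$.
\begin{itemize}
\item With an absolute constant $C$,
\begin{equation}\label{eq:mainA}
 \nH{\psi_\alpha}\ge(1-\epsilon)\|\alpha\|_2-C\epsilon^{-125}\,\gamma\|\alpha\|_1 .
\end{equation}
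\item There is $\gamma_*>0$, depending only on $\epsilon$, such that for $\gamma\le\gamma_*$,
\begin{equation}\label{eq:mainB}
 \nH{\psi_\alpha}\ge d\big(\alpha,\gamma\|\alpha\|_1\big)-\epsilon\big(\|\alpha\|_2+\gamma\|\alpha\|_1\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Suppose first that the kernel is infinitely divisible. By continuity and relabeling, we may assume $|\alpha_1|\ge\dots\ge|\alpha_m|>0$. Let $c_1\ge\dots\ge c_m\ge c_{m+1}=0$ with $\|c\|_2\le1$, and let $\beta'=0.499$. Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:abel}
\begin{gathered}
 \sum_k(c_k-c_{k+1})S_k\le\nH{\psi_\alpha},\qquad
 \sum_k(c_k-c_{k+1})A_k=\sum_kc_k|\alpha_k|,\\
 \sum_k(c_k-c_{k+1})k^{\beta'}\le B:=\Big(\sum_{k\ge1}\big(k^{\beta'}-(k-1)^{\beta'}\big)^2\Big)^{1/2}.
\end{gathered}
\end{equation}
The constant $B$ is finite because $\beta'<1/2$. Take $c_k=|\alpha_k|/\|\alpha\|_2$, multiply the inequality of Lemma~\ref{lem:large} by $c_k-c_{k+1}$, and sum over $k$. This gives \eqref{eq:mainA} with $C=500^{125}B$.

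For \eqref{eq:mainB}, we may assume $\nH{\psi_\alpha}\le\|\alpha\|_2$. Choose $k_0$ such that $C_\epsilon k^\beta\le\epsilon k^{\beta'}$ for all $k>k_0$. Then choose $\gamma_*$ such that $2\sqrt k\,\zeta\le\epsilon$ in Lemma~\ref{lem:small} whenever $k\le k_0$ and $\gamma\le\gamma_*$. Together, the two lemmas give for every $k\le m$
\[
 S_k\ge(1-\epsilon)A_k-\tau-\epsilon\|\alpha\|_2-\epsilon k^{\beta'}\tau .
\]
Multiplying by $c_k-c_{k+1}$ and using \eqref{eq:abel}, we obtain
\[
 \nH{\psi_\alpha}\ge\sum_kc_k|\alpha_k|-\tau c_1-2\epsilon\|\alpha\|_2-\epsilon B\tau .
\]
By rearrangement, the maximum in \eqref{eq:dual} is attained at a vector with the signs of $\alpha$ and non-increasing moduli. So we can choose $c$ to make the first two terms equal to $d(\alpha,\tau)$. This is \eqref{eq:mainB}, after dividing $\epsilon$ by $2+B$.

Now let $\kappa$ be a mixture \eqref{eq:mix}. Let $K_t$ be the Gram matrix of its component $t$, and $\gamma_t$ the largest off-diagonal entry of $K_t$. One pair of atoms attains this entry for all $t$, so $\int\gamma_t\,d\mu\le\gamma$. Moreover,
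\[
 \nH{\psi_\alpha}\ge\int(\alpha^\top K_t\alpha)^{1/2}\,d\mu(t).
\]
Inequality \eqref{eq:mainA} holds for each component, trivially so if $\gamma_t=1$, and we integrate it. Next, for every $t$,
\[
 (\alpha^\top K_t\alpha)^{1/2}\ge d\big(\alpha,\gamma_t\|\alpha\|_1\big)
 -\epsilon\big(\|\alpha\|_2+\gamma_t\|\alpha\|_1\big)-\frac{\gamma_t}{\gamma_*}\|\alpha\|_2 .
\]
Indeed, this was proved above for $\gamma_t\le\gamma_*$, and the right-hand side is nonpositive otherwise. That side is convex and non-increasing in $\gamma_t$. Jensen's inequality therefore gives \eqref{eq:mainB}, with $2\epsilon$ in place of $\epsilon$, for $\gamma\le\epsilon\gamma_*$.
\end{IEEEproof}

Inequality \eqref{eq:intro} follows from \eqref{eq:mainB}, since it is trivial when $\gamma\|\alpha\|_1\ge\|\alpha\|_2$. Its coefficient $\gamma$ cannot be replaced by $c\gamma$ for any $c<1$. To see this, take $a=1$ and $b=1/u$ in \eqref{eq:starform} and let $n\to\infty$. Then $\nH{\psi_\alpha}\to0$ and $\|\alpha\|_2\to1$, while $\gamma\|\alpha\|_1=1+\gamma$.

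\section{Worst-case analysis of the Gram matrix}

In this section, $\kappa$ is any Schoenberg kernel. We first put Theorem~\ref{th:main} in the form in which it will be used.

\begin{lemma}\label{lem:rankone}
Fix $U>0$, and consider a $\gamma$-coherent dictionary. Suppose that $\alpha\ne0$ attains its largest modulus at $j$ or more indices, and that some $g\in\R^m$ satisfies
\[
 g^\top\alpha\ge\gamma\|\alpha\|_1,\qquad \|g\|_\infty\le2\gamma,\qquad \|g\|_2\le u\le U .
\]
Then
\[
 \nH{\psi_\alpha}\ge(1-o(1))\max\Big\{f\big(u/\sqrt j\big)\|\alpha\|_2,\ \frac{\|\alpha\|_\infty}{\sqrt{1+u^2}}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Assume $\gamma<1/4$. Let $v$ be the Euclidean projection of $\alpha$ onto the $\ell_1$ ball of radius $\gamma\|\alpha\|_1$. It is obtained by soft thresholding, so it also attains its largest modulus at $j$ or more indices. Hence $q=v/(g^\top\alpha)$ satisfies $\|q\|_1\le1$ and $\|q\|_\infty\le1/j$. It follows that $\|q\|_2\le1/\sqrt j$ and $|g^\top q|\le2\gamma$. Put
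\[
 w=\alpha-v=(I-qg^\top)\alpha .
\]
The matrix $I-qg^\top$ preserves a plane containing $q$ and $g$, and is the identity on the orthogonal complement. Its singular values $\varsigma\le\varsigma'$ on this plane satisfy
\[
 \varsigma\varsigma'=1-g^\top q,\qquad \varsigma^2+\varsigma'^2=2-2g^\top q+\|q\|_2^2\|g\|_2^2 .
\]
Thus $\varsigma'-\varsigma\le u/\sqrt j$ and $\varsigma(\varsigma+u/\sqrt j)\ge1-2\gamma$, which gives
\begin{equation}\label{eq:w}
 \|w\|_2\ge(1-2\gamma)f\big(u/\sqrt j\big)\|\alpha\|_2 .
\end{equation}
Next, $\alpha_i=w_i+c\,g^\top w$, where $c=q_i/(1-g^\top q)$ has modulus at most $1/(1-2\gamma)$. By the Cauchy--Schwarz inequality,
\[
 \alpha_i^2\le\big(1+4\gamma|c|+c^2u^2\big)\|w\|_2^2\le\frac{1+u^2}{(1-2\gamma)^2}\,\|w\|_2^2 .
\]
Finally, $\gamma\|\alpha\|_1\le U\|\alpha\|_2$, so \eqref{eq:mainB} gives $\nH{\psi_\alpha}\ge\|w\|_2-o(1)\|\alpha\|_2$. Since $\|w\|_2\ge\frac12f(U)\|\alpha\|_2$ by \eqref{eq:w}, we get $\nH{\psi_\alpha}\ge(1-o(1))\|w\|_2$.
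\end{IEEEproof}

\subsection{The smallest eigenvalues}\label{sec:eig}

The following theorem determines the worst case of the $j$-th smallest eigenvalue.

\begin{theorem}[Smallest eigenvalues]\label{th:eig}
Fix $j\ge1$. Every $\gamma$-coherent dictionary of $m\ge j$ atoms satisfies
\[
 \lambda_{m-j+1}\ge f\big(\gamma\sqrt{m/j}\big)^2-o(1).
\]
Conversely, for all $\gamma$ and $m\ge j$, some $\gamma$-coherent dictionary of the Gaussian kernel satisfies $\lambda_{m-j+1}\le f(\gamma\sqrt{m/j})^2+2\gamma$.
\end{theorem}

\begin{IEEEproof}
Let $V$ be the span of orthonormal eigenvectors for the $j$ smallest eigenvalues, and let $\alpha$ be a vertex of the $j$-dimensional polytope $V\cap[-1,1]^m$. At least $j$ entries of $\alpha$ equal $\pm1$, and $\nH{\psi_\alpha}^2\le\lambda_{m-j+1}\|\alpha\|_2^2$. Fix $U$ and put $u=\gamma\sqrt m$. For $u\le U$, the lower bound follows from Lemma~\ref{lem:rankone} with $g=\gamma\sgn\alpha$. For $u>U$ it holds with error $j/U^2$, because $f(u/\sqrt j)^2\le j/U^2$. As $U$ is arbitrary, the error tends to zero uniformly in $m$.

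For the converse, take $j$ stars with $n=\lfloor m/j\rfloor-1$ leaves each, complete them with isolated atoms, and move these pieces far apart. The Gram matrix tends to a block-diagonal matrix. By \eqref{eq:star}, the limit has $j$ eigenvalues that are at most $f(\gamma\sqrt n)^2\le f(\gamma\sqrt{m/j})^2+\sqrt2\,\gamma$.
\end{IEEEproof}

In particular, as $\gamma\to0$, the worst value of $\lambda_m$ tends to $1$ if and only if $m\gamma^2\to0$, and to $0$ if and only if $m\gamma^2\to\infty$. A bound for all $m$ and $\gamma$ follows from \eqref{eq:mainA} with $\epsilon=(m\gamma^2)^{1/252}$, namely
\[
 \lambda_m\ge1-2(1+C)(m\gamma^2)^{1/252}.
\]
For the Gaussian kernel of bandwidth $\sigma$, Ger\v{s}gorin's theorem asks for squared distances of about $2\sigma^2\log m$ between the samples. The true threshold is $\sigma^2\log m$, and the transition takes place in a window of order $\sigma^2$.

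Most eigenvalues stay close to one far beyond this threshold.

\begin{theorem}[Bulk of the spectrum]\label{th:bulk}
Every $\gamma$-coherent dictionary satisfies
\[
 \frac1m\sum_{i=1}^m\big(\sqrt{\lambda_i}-1\big)^2\le500\,(m^\beta\gamma^2)^{1/125}.
\]
The right-hand side tends to zero when $m=O(\gamma^{-4})$.
\end{theorem}

\begin{IEEEproof}
The left-hand side equals $2-\frac2m\tr K^{1/2}$. For an infinitely divisible kernel, apply Lemma~\ref{lem:orth} to the atoms with uniform $\pi$, and note that $\sum_i\ps{e_i}{a_i}\le\tr K^{1/2}$ by \eqref{eq:vn}. For a mixture, integrate this bound, using the concavity of $K\mapsto\tr K^{1/2}$ and of $\gamma\mapsto\gamma^{2/125}$.
\end{IEEEproof}

With the linear kernel, by contrast, the union of the canonical basis and a Hadamard basis has $m=2/\gamma^2$ atoms, and half of its eigenvalues are zero.

\subsection{Linear independence}\label{sec:indep}

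The approximation measure quantifies linear independence. The next theorem determines how much of it the coherence criterion guarantees.

\begin{theorem}[Approximation measure]\label{th:approx}
Every $\gamma$-coherent dictionary of $m$ atoms satisfies
\[
 \delta^2\ge\frac1{1+m\gamma^2}-o(1),
\]
and the star attains this bound up to $o(1)$.
\end{theorem}

\begin{IEEEproof}
If some $\alpha_i$ equals $1$, then $\|\alpha\|_\infty\ge1$. For $u=\gamma\sqrt m\le U$, apply Lemma~\ref{lem:rankone} with $j=1$ and $g=\gamma\sgn\alpha$. For $u>U$ the bound holds with error $1/U^2$, and $U$ is arbitrary. The last assertion follows from \eqref{eq:star}.
\end{IEEEproof}

The laws of Theorems~\ref{th:eig} and~\ref{th:approx} differ, since $f(u)^2<1/(1+u^2)$ for $u>0$. We note that the inequality $\lambda_m\ge\delta^2$ stated in \cite[Theorem~3]{Honeine} does not hold: two atoms of correlation $\gamma$ have $\lambda_2=1-\gamma$ and $\delta^2=1-\gamma^2$.

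\subsection{Condition number}\label{sec:cond}

The Ger\v{s}gorin bound $\lambda_1\le1+(m-1)\gamma$ cannot be improved, as the Gaussian kernel attains it on a regular simplex. Only the lower half of the quasi-isometry of \cite{Honeine} benefits from infinite divisibility. For fixed $U$ and $\gamma\sqrt m\le U$, Theorem~\ref{th:eig} gives
\[
 \frac{\lambda_1}{\lambda_m}\le(1+o(1))\,\frac{1+(m-1)\gamma}{f(\gamma\sqrt m)^2}.
\]
At $m\approx1+1/\gamma$, where the bound of \cite[Theorem~7]{Honeine} becomes infinite, the condition number is thus at most $2+o(1)$. The regular simplex attains this value up to $o(1)$.

\subsection{Recovery of sparse expansions}\label{sec:recovery}

Theorem~\ref{th:main} does not involve $m$, so it also applies to sparse expansions on large dictionaries. Let $\varphi\in\HH$ be given, for instance a model to be compressed, and suppose that $\nH{\varphi-\psi_\alpha}\le\omega$ for some $\alpha$ with at most $s$ nonzero entries. Let $\hat\alpha$ minimize the $\ell_1$ norm subject to $\nH{\varphi-\psi_{\hat\alpha}}\le\omega$.

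\begin{theorem}[Stable recovery]\label{th:recovery}
Fix $U>0$. For a $\gamma$-coherent dictionary of any size, and for $u=\gamma\sqrt s\le U$,
\[
 \|\hat\alpha-\alpha\|_2\le(2+o(1))\big(u+\sqrt{1+u^2}\big)\,\omega .
\]
On the star with $2s-1$ leaves, every estimator has worst-case error at least $\frac12(u+\sqrt{1+u^2})\,\omega$, whatever the value of $u$.
\end{theorem}

\begin{IEEEproof}
Let $\Delta=\hat\alpha-\alpha$, and let $J$ be the support of $\alpha$. Then $\nH{\psi_\Delta}\le2\omega$. From $\|\hat\alpha\|_1\le\|\alpha\|_1$ we get $\|\Delta\|_1\le2\sum_{i\in J}|\Delta_i|$. Let $g$ equal $2\gamma\sgn\Delta$ on $J$ and zero elsewhere, so that $g^\top\Delta\ge\gamma\|\Delta\|_1$ and $\|g\|_2\le2u$. Lemma~\ref{lem:rankone} gives $2\omega\ge(1-o(1))f(2u)\|\Delta\|_2$, and $1/f(2u)=u+\sqrt{1+u^2}$.

On the star, \eqref{eq:star} provides $\Delta\in\R^{2s}$ with $\nH{\psi_\Delta}=2\omega$ and $\|\Delta\|_2\ge2\omega/f(u)$. Write $\Delta=\alpha'-\alpha''$, where each vector has at most $s$ nonzero entries. Both are consistent with $\varphi=\frac12(\psi_{\alpha'}+\psi_{\alpha''})$. Any estimate is at distance at least $\omega/f(u)\ge\frac12(u+\sqrt{1+u^2})\,\omega$ from one of them.
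\end{IEEEproof}

\section{Final remarks}

For infinitely divisible kernels and their scale mixtures, a dictionary of coherence $\gamma$ remains stable up to order $1/\gamma^2$ atoms, and the star is asymptotically the worst dictionary throughout the transition. These are limit laws. Our constants are far too large to give useful numerical bounds at practical dictionary sizes. Also, the errors in Theorems~\ref{th:eig} and~\ref{th:approx} are additive, so these theorems do not give the rate of decay when $m\gamma^2\to\infty$. It remains open to find the true size of the errors, and the largest power of $1/\gamma$ up to which the bulk of the spectrum stays near one.

\appendix[Proof of Lemma~\ref{lem:orth}]

We follow a Schatten norm of the weighted Gram matrix as the bandwidth shrinks. A matrix form of the Stroock--Varopoulos inequality \cite{Stroock,Varopoulos} gives a decay rate, but this rate leads only to exponents $\beta>1/2$. To pass below $1/2$, we show that the decay is strictly faster at weights that are extremal for a second norm.

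The lemma is trivial if $k=1$ or $k^\beta\eta^2>1$, so we exclude these cases. Let $t_*=\log(1/\eta)$. After rescaling the points $z_i\in\R^k$, the Gram matrix of the $a_i$ is $G_{t_*}$, where
\[
 (G_t)_{ij}=e^{-tD_{ij}},\qquad D_{ij}=\tfrac12\|z_i-z_j\|^2,\qquad D_{ij}\ge1\ \text{ for }i\ne j .
\]
Set
\[
 h=\frac1{250},\qquad p=\frac1{1-h},\qquad r=\frac1{1-h/4},
\]
so that $1<r<p<2$. For nonzero $w\in[0,\infty)^k$ and $W=\operatorname{diag}(w)$, let
\[
 \rho=W^{1/2}G_tW^{1/2},\qquad Q(t,w)=\tr\rho^p .
\]
The function $Q$ is continuous, it is homogeneous of degree $p$ in $w$, and $Q(0,w)=\|w\|_1^p$. When differentiating at $t>0$, we first delete the indices with $w_i=0$. Then $\rho$ is positive definite and $Q$ is smooth.

\subsection*{The basic decay rate}

Let $\rho$ have eigenvalues $\ell_a>0$ and orthonormal eigenvectors $v_a$. Let $Z_n$ be the diagonal matrix of the $n$-th coordinates of the points, and put $c_{ab}=\sum_n(v_a^\top Z_nv_b)^2$. For real functions $F$ and $H$,
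\begin{equation}\label{eq:dirichlet}
 \sum_{i,j}D_{ij}F(\rho)_{ij}H(\rho)_{ij}
 =\frac12\sum_{a,b}c_{ab}\big(F(\ell_a)-F(\ell_b)\big)\big(H(\ell_a)-H(\ell_b)\big).
\end{equation}
Indeed, both sides are half the sum over $n$ of the Frobenius inner products of the commutators $[Z_n,F(\rho)]$ and $[Z_n,H(\rho)]$, computed in two different bases.

Let $\nu$ be the measure on $[0,\infty)$ that, for each ordered pair $(a,b)$, puts the mass $c_{ab}(\ell_a\ell_b)^{p/2}$ at $y=\frac p2|\log(\ell_a/\ell_b)|$. Define
\[
 E(y)=\cosh y-1,\qquad L(y)=\cosh y-\cosh\big((1-2h)y\big).
\]
Since $\partial_t\rho_{ij}=-D_{ij}\rho_{ij}$, identity \eqref{eq:dirichlet} gives
\begin{equation}\label{eq:dQ}
 -\partial_tQ=p\sum_{i,j}D_{ij}(\rho^{p-1})_{ij}\rho_{ij}=p\int L\,d\nu .
\end{equation}
By concavity, $(\rho^{p/2})_{ii}\le\rho_{ii}^{p/2}=w_i^{p/2}$. So \eqref{eq:dirichlet} also gives
\begin{equation}\label{eq:gap}
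 \int E\,d\nu=\sum_{i,j}D_{ij}(\rho^{p/2})_{ij}^2
 \ge Q-\sum_i(\rho^{p/2})_{ii}^2\ge Q-\|w\|_p^p .
\end{equation}
The coefficient of $y^{2n}/(2n)!$ in $L$ is $1-(1-2h)^{2n}$, which increases with $n$. It equals $4h/p$ for $n=1$ and $(4h/p)(1+(1-2h)^2)$ for $n=2$. Hence
\[
 pL\ge4h\big(E+(1-2h)^2(E-y^2/2)\big).
\]
We have $E-y^2/2\ge0$ everywhere, and $E-y^2/2\ge E/13$ for $y\ge1$. Therefore
\begin{equation}\label{eq:SV}
 pL(y)\ge4h\,E(y)\big(1+\tfrac1{15}\mathbf 1_{y\ge1}\big).
\end{equation}
From \eqref{eq:dQ}--\eqref{eq:SV} we get, for all $w$ and all $t>0$,
\begin{equation}\label{eq:slow}
 -\partial_tQ\ge4h\,\big(Q-\|w\|_p^p\big).
\end{equation}

\subsection*{Faster decay at extremal weights}

Fix $t>0$, and suppose that $w$ maximizes $Q(t,\cdot)$ on $\Sigma=\{w\ge0:\|w\|_r=1\}$. We claim that
\begin{equation}\label{eq:fast}
 -\partial_tQ(t,w)\ge\vartheta\,\big(Q(t,w)-1\big),\qquad\text{where }\vartheta=\tfrac{31}{30}\cdot4h .
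\end{equation}
Let $\xi=\operatorname{diag}(\xi_i)$ be real. Replacing $w_i$ by $w_ie^{s\xi_i}$ changes $Q$ into $q(s)=\tr(\rho^{1/2}e^{s\xi}\rho^{1/2})^p$. The divided-difference formula for the derivative of a matrix function \cite[Section~V.3]{Bhatia} gives
\[
 q'(0)=p\tr(\rho^p\xi),\qquad
 q''(0)=p\tr(\rho^p\xi^2)+p\sum_{a,b}(v_a^\top\xi v_b)^2\,\ell_a\ell_b\,\frac{\ell_a^{p-1}-\ell_b^{p-1}}{\ell_a-\ell_b},
\]
where the quotient is read as a derivative when $\ell_a=\ell_b$. By homogeneity, the function
\[
 \frac1p\log q(s)-\frac1r\log\sum_iw_i^re^{rs\xi_i}
\]
has a maximum at $s=0$. Its first derivative vanishes for every $\xi$, so $(\rho^p)_{ii}=Q\,w_i^r$ for all $i$.

Translate the points so that $\sum_iw_i^rz_i=0$, which changes neither $D$ nor $\rho$. For $\xi=Z_n$, both logarithms now have zero derivative at $s=0$. The second-order condition thus reads
\[
 \frac{q''(0)}{p}\le r\,Q\sum_iw_i^r\xi_i^2=r\tr(\rho^p\xi^2).
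\]
We sum it over $n$. Since $\sum_n\tr(\rho^pZ_n^2)=\sum_{a,b}c_{ab}\ell_a^p=\int\cosh y\,d\nu$, we obtain
\[
 \int\frac{\sinh(hy)}{\sinh((1-h)y)}\,d\nu\le(r-1)\int\cosh y\,d\nu ,
\]
with the quotient extended by continuity at $y=0$. This quotient is at least $hy/\sinh y$, and $r-1\le0.26\,h$. Hence
\[
 \int\Big(\frac y{\sinh y}-0.26\cosh y\Big)\,d\nu\le0 .
\]
Recall that $\sinh1<1.176$ and $1.543<\cosh1<1.544$. For $y<1$, the integrand is at least $0.44$, hence at least $\frac34E(y)$. For $y\ge1$, we have $\cosh y\le2.85\,E(y)$, so the integrand is at least $-\frac34E(y)$. It follows that
\[
 \int_{y\ge1}E\,d\nu\ge\frac12\int E\,d\nu .
\]
Together with \eqref{eq:dQ}--\eqref{eq:SV} and $\|w\|_p\le\|w\|_r=1$, this proves \eqref{eq:fast}.

\subsection*{Combining the two rates}

Put
\[
 t_1=\frac{ph}{4\vartheta}\log k=\frac p4\cdot\frac{30}{124}\log k .
\]
For $0<\vartheta'<\vartheta$, consider $e^{\vartheta't}(Q(t,w)-1)$ on the compact set $[0,t_1]\times\Sigma$. Suppose that it had a positive maximum at a point with $t>0$. There $w$ would maximize $Q(t,\cdot)$ and the derivative in $t$ would be nonnegative, contradicting \eqref{eq:fast}. At $t=0$, H\"older's inequality gives $Q=\|w\|_1^p\le k^{ph/4}$. The function is therefore at most $k^{ph/4}$ everywhere. Letting $\vartheta'\to\vartheta$, we get $Q(t_1,w)\le2$ on $\Sigma$. By homogeneity and H\"older's inequality again, every $w$ satisfies
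\[
 Q(t_1,w)\le2\|w\|_r^p\le2k^{3ph/4}\|w\|_p^p .
\]
Now take $w_i=\pi_i^{1/p}$, so that $\|w\|_p=1$. Since $k^\beta\eta^2\le1$, we have $t_*\ge\frac\beta2\log k\ge t_1$. Integrating \eqref{eq:slow} from $t_1$ to $t_*$ gives
\begin{equation}\label{eq:Qfinal}
 Q(t_*,w)-1\le2k^{3ph/4}e^{-4h(t_*-t_1)}
 =2\big(k^{123p/124}\,\eta^4\big)^h\le2\,(k^\beta\eta^2)^{1/125},
\end{equation}
because $\frac{123}{124}\cdot\frac{250}{249}<0.996=2\beta$.

\subsection*{The orthonormal vectors}

Keep this $w$ and take $t=t_*$. Let $\Phi$ be the matrix with columns $\sqrt{w_i}\,a_i$, so that $\Phi^\top\Phi=\rho$. The columns $e_i$ of $\Phi\rho^{-1/2}$ are orthonormal, and $\ps{e_i}{a_i}=(\rho^{1/2})_{ii}/\sqrt{w_i}$. Let $X$ be the random variable that takes the value $\ell_a/w_i$ with probability $\pi_i\,v_a(i)^2$. Then
\[
 \mathbb E\,X^{1/2}=\sum_i\pi_i\ps{e_i}{a_i},\qquad \mathbb E\,X=1,\qquad \mathbb E\,X^p=Q(t_*,w).
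\]
The moments of $X$ are log-convex in the exponent, and $p-1=1/249$. Hence
\[
 \mathbb E\,X^{1/2}\ge Q(t_*,w)^{-249/2}\ge1-\tfrac{249}2\big(Q(t_*,w)-1\big).
\]
The lemma follows from \eqref{eq:Qfinal}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Engel} Y.~Engel, S.~Mannor, and R.~Meir, ``The kernel recursive least-squares algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~52, 2004.

\bibitem{Richard} C.~Richard, J.~C.~M. Bermudez, and P.~Honeine, ``Online prediction of time series data with kernels,'' \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.

\bibitem{Honeine} P.~Honeine, ``Analyzing sparse dictionaries for online learning with kernels,'' arXiv:1409.6045, 2014.

\bibitem{Tropp04} J.~A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{Cai} T.~T. Cai, L.~Wang, and G.~Xu, ``Stable recovery of sparse signals and an oracle inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

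\bibitem{Bunea} F.~Bunea, A.~B. Tsybakov, M.~H. Wegkamp, and A.~Barbu, ``SPADES and mixture models,'' \emph{Ann. Statist.}, vol.~38, 2010.

\bibitem{Tropp08} J.~A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~25, 2008.

\bibitem{NarcowichWard} F.~J. Narcowich and J.~D. Ward, ``Norms of inverses and condition numbers for matrices associated with scattered data,'' \emph{J. Approx. Theory}, vol.~64, 1991.

\bibitem{Schaback} R.~Schaback, ``Error estimates and condition numbers for radial basis function interpolation,'' \emph{Adv. Comput. Math.}, vol.~3, 1995.

\bibitem{Diederichs} B.~Diederichs and A.~Iske, ``Improved estimates for condition numbers of radial basis function interpolation matrices,'' \emph{J. Approx. Theory}, vol.~238, 2019.

\bibitem{Terenin} A.~Terenin, D.~R. Burt, A.~Artemev, S.~Flaxman, M.~van~der Wilk, C.~E. Rasmussen, and H.~Ge, ``Numerically stable sparse Gaussian processes via minimum separation using cover trees,'' arXiv:2210.07893, 2022.

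\bibitem{Wenzel} T.~Wenzel and A.~Iske, ``Spectral alignment of kernel matrices and applications,'' arXiv:2409.04263, 2024.

\bibitem{Gassiat} \'E.~Gassiat and Z.~Naulet, ``Minimax estimation of the order of separated Gaussian location mixtures,'' arXiv:2612.04129, 2026.

\bibitem{Guan} S.~Guan, K.~A. Okoudjou, and F.~Ren, ``Linear dependence of time-frequency shifts: Counting, stability, and geometry,'' arXiv:2612.29997, 2026.

\bibitem{Raskutti} G.~Raskutti, M.~J. Wainwright, and B.~Yu, ``Restricted eigenvalue properties for correlated Gaussian designs,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.

\bibitem{SchoenbergA} I.~J. Schoenberg, ``Metric spaces and positive definite functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, 1938.

\bibitem{SchoenbergB} I.~J. Schoenberg, ``Metric spaces and completely monotone functions,'' \emph{Ann. of Math.}, vol.~39, 1938.

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol.~7, 1986.

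\bibitem{Lidl} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd~ed. Cambridge University Press, 1997.

\bibitem{Hausladen} P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters, ``Classical information capacity of a quantum channel,'' \emph{Phys. Rev. A}, vol.~54, 1996.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{AldousDiaconis} D.~Aldous and P.~Diaconis, ``Strong uniform times and finite random walks,'' \emph{Adv. in Appl. Math.}, vol.~8, 1987.

\bibitem{Stroock} D.~W. Stroock, \emph{An Introduction to the Theory of Large Deviations}. Springer, 1984.

\bibitem{Varopoulos} N.~Th. Varopoulos, ``Hardy--Littlewood theory for semigroups,'' \emph{J. Funct. Anal.}, vol.~63, 1985.

\end{thebibliography}

\end{document}
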